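# The Exact Sample Size Threshold for High Dimensional Copula PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical limits of Copula PCA, the method of Han and Liu (2014) for estimating an $s$-sparse leading eigenvector of the latent covariance matrix of a nonparanormal distribution. Their guarantee requires $n\gg s^2\log d$ observations, whereas Gaussian data require $n\gg s\log(d/s)$. We prove three results. (i) Under their sub-Gaussian condition, the minimax risk jumps from one to zero at a sample size of order $s\log s\log(d/s)$. We find the exact constant, which involves the Poisson divergence between the top two eigenvalues. (ii) A single formula gives the exact threshold under a general class of tail conditions, including $p\ge4$ bounded moments. (iii) Beyond the threshold, the minimax rate is the Gaussian rate plus a tail term that no fixed number of moments can remove.

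## 1 Introduction

This paper studies how far the theory of Copula PCA can be improved. In the nonparanormal model (Liu et al., 2009), a random vector $X\in\mathbb R^d$ becomes Gaussian after unknown increasing transformations of its coordinates. Han and Liu (2014) proposed two principal component methods for this model. COCA targets the latent correlation matrix. Copula PCA targets the latent covariance matrix $\Sigma$, whose diagonal consists of the variances of the observed variables.

Suppose the leading eigenvector $u$ of $\Sigma$ has $s$ nonzero entries and the margins are sub-Gaussian with constant $K$. Theorem 4.5 of Han and Liu (2014) bounds the squared error of Copula PCA by a multiple of $s^2\log d/n$. For Gaussian data the minimax rate is $s\log(ed/s)/n$ (Vu and Lei, 2012). Mitra and Zhang (2014) showed that COCA attains the Gaussian rate when the latent correlation matrix has bounded norm, under a mild growth condition. To our knowledge, the bound for Copula PCA has not been improved, and its only lower bound is the Gaussian one.

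We show that neither bound is sharp. Let the largest eigenvalue be at least $\omega_1$ and all others at most $\omega_2$. The critical sample size is
$$
n_K^*=\frac{K\,s\log s\,\log(d/s)}{\omega_1\log(\omega_1/\omega_2)-\omega_1+\omega_2}.\tag{1.1}
$$
With $(1-\epsilon)n_K^*$ observations, every estimator is asymptotically orthogonal to $u$ in the worst case. With $(1+\epsilon)n_K^*$ observations, the estimator of Han and Liu is uniformly consistent and rate optimal. The same threshold governs all the $\ell_q$ balls, $0\le q\le1$, that they consider. We also find the threshold and the rate under weaker tail conditions.

Three lines of earlier work are close to ours. (i) Kuchibhotla and Chakrabortty (2018) and Yang et al. (2017) give upper bounds for the observed covariance matrix and its sparse eigenvectors under marginal tail conditions. The former use duplicated coordinates to separate marginal from joint conditions, and our least favorable models build on this device. (ii) All-or-nothing transitions are known in sparse Gaussian additive models (Niles-Weed and Zadik, 2020). The transition here has a different cause, namely the counting of rare events. (iii) Our procedures borrow logarithmic damping from Catoni (2012) and Honda and Takemura (2010), and truncated power iterations from Yuan and Zhang (2013).

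Section 2 fixes the setting, and Section 3 defines the models and estimators. Section 4 states the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Background

For a vector $x$, let $\mathrm{top}_k(x)$ be the sum of its $k$ largest entries, and let $\|x\|_{(k)}$ be the Euclidean norm of its $k$ entries of largest magnitude. For a matrix $M$, let $\|M\|_2$ be the spectral norm and $M_{IJ}$ a submatrix. If $M$ is symmetric, $\Lambda_j(M)$ is its $j$-th largest eigenvalue. The symbol $\circ$ between arrays denotes the entrywise product. The standard normal distribution function and density are $\Phi$ and $\phi$. We put
$$
L=\log(ed/s),\qquad h(a,b)=a\log(a/b)-a+b,\qquad h=h(\omega_1,\omega_2).
$$
Constants $c,C$ may depend on the marginal class, $\omega_1,\omega_2$ and fixed auxiliary parameters, but not on $n,s,d$. All $o_P$ and $O_P$ statements are uniform over the model.

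### 2.1 The Margin-Preserved Nonparanormal Distribution

Let $X_j$ have mean $\mu_j$ and variance $\sigma_j^2>0$. We write $X\sim MNPN_d(\mu,\Sigma,f)$ if strictly increasing functions $f_j$ make $(f_j(X_j))_j\sim N_d(\mu,\Sigma)$, with $\Sigma_{jj}=\sigma_j^2$. Thus $\Sigma=D\Sigma^0D$, where $D=\mathrm{diag}(\sigma)$ and $\Sigma^0$ is a correlation matrix. The latent vector is $Z_j=(f_j(X_j)-\mu_j)/\sigma_j$. Conversely, applying increasing homeomorphisms to the coordinates of $Z\sim N_d(0,\Sigma^0)$ gives such a distribution whenever the variances are finite.

From $n$ independent observations $(x_{ij})$, let $\widehat O$ be the matrix of Spearman's rho coefficients. Set $\widehat R=2\sin(\pi\widehat O/6)$, entrywise.

### 2.2 Conditions on the Margins

Han and Liu require $(f_j^{-1})^2\in\mathrm{TF}(K)$. We take this condition in the form used in their Section B.3, as a bound on the observed margins:
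$$
\mathcal T_K=\{X:\ \mathbb EX^{2l}\le l!\,K^l/2\ \text{ for all integers }l\ge1\}.
$$
More generally, let $\psi$ be convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. Define
$$
\mathcal F_\psi=\{X:\ \mathbb E[X^2\psi(X^2)]\le1\}.
$$
We assume that $\mathcal F_\psi$ contains a nondegenerate centered normal variable. The choice $\psi(y)=y^{p/2-1}/B$, with $p\ge4$, gives the condition $\mathbb E|X|^p\le B$.

Expanding the exponential shows that for every $K'>K$ there is a $C$ with
$$
\mathcal F_{\psi_-}\subset\mathcal T_K\subset\mathcal F_{\psi_+},\qquad \psi_-(y)=\tfrac4K(e^{y/K}-1),\quad\psi_+(y)=\tfrac1C(e^{y/K'}-1).\tag{2.1}
$$
Two scales are associated with $\psi$:
$$
m=\psi^{-1}(s/\omega_1),\qquad y_n\ \text{ defined by }\ y_n\psi(y_n)=n.
$$
Jensen's inequality gives $\mathbb EX^2\le y_1$ on $\mathcal F_\psi$. Concavity gives $\psi^{-1}(ax)\le a\psi^{-1}(x)$ for $a\ge1$.

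## 3 Methods

### 3.1 Models

Fix $\omega_1>\omega_2>0$ and an integer $s$. The model $\mathcal M(q,s,\mathcal F)$ consists of all $MNPN_d$ distributions with margins in $\mathcal F$ such that
$$
\Lambda:=\Lambda_1(\Sigma)\ge\omega_1,\qquad\Lambda_2(\Sigma)\le\omega_2,
$$
and whose leading unit eigenvector $u$ is sparse. For $q=0$ this means $\|u\|_0\le s$. For $0<q\le1$ it means $\|u\|_q^q\le R_q:=s^{1-q/2}$. In every case, Hölder's inequality gives $\|u\|_1\le\sqrt s$. The minimax risk is
$$
\mathfrak R_n(q,\mathcal F)=\inf_{\widehat u}\sup_{\mathcal M(q,s,\mathcal F)}\mathbb E\sin^2\angle(\widehat u,u).
$$

### 3.2 Algorithms

Let $T_y$ clip a number to $[-\sqrt y,\sqrt y]$. Write $\sigma_j(y)$ for the standard deviation of $T_yX_j$, and $\widehat\sigma_j(y)$ for its sample version with divisor $n$. Given any scale estimates $\widehat\sigma_j\ge0$, put $\widehat D=\mathrm{diag}(\widehat\sigma)$ and $\widehat S=\widehat D\widehat R\widehat D$.

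#### 3.2.1 Plug-in Estimation

The plug-in estimator maximizes $v^T\widehat Sv$ over $s$-sparse unit vectors. The choice $\widehat\sigma_j=\widehat\sigma_j(\infty)$ gives the Copula PCA estimator $\widetilde u$ of Han and Liu (2014, Equation (3.4)).

#### 3.2.2 Screening and Refinement

This procedure has integer parameters $k_0\le T$.

1. On the first part of the sample, compute the conservative scale estimates specified in Section B.3 or B.4. Let $\widehat J$ maximize $\Lambda_1(\widehat S_{JJ})$ over $|J|=k_0s$.
2. Split the remaining observations into batches $0,\dots,T$ of equal size. On batch $t$, compute $\widehat S^{(t)}$ from the scales $\widehat\sigma_j(y)$, where $y=\psi^{-1}(\nu s)$ and $\nu=\min(m,L)^{1/4}$.
3. Let $v_0$ be a leading unit eigenvector of $\widehat S^{(0)}_{\widehat J\widehat J}$, extended by zeros. Obtain $v_t$ by keeping the $Ts$ entries of $\widehat S^{(t)}v_{t-1}$ of largest magnitude and normalizing. Output $v_T$.

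## 4 Theoretical Properties

### 4.1 The Sample Size Threshold

In this subsection $s\to\infty$ and $d/s\to\infty$, with no other relation between $s$ and $d$. The remaining parameters, including $\epsilon\in(0,1)$, are fixed.

**Theorem 4.1.** For every $q\in[0,1]$, with $n_K^*$ as in (1.1),
$$
\mathfrak R_n(q,\mathcal T_K)\to\begin{cases}1,&n\le(1-\epsilon)n_K^*,\\0,&n\ge(1+\epsilon)n_K^*.\end{cases}
$$

The next theorem replaces the sub-Gaussian condition by a general one.

**Theorem 4.2.** Let
$$
n_\psi^*=\frac{s\,\psi^{-1}(s/\omega_1)\log(d/s)}{h(\omega_1,\omega_2)}.
$$
If $n\le(1-\epsilon)n_\psi^*$, then $\mathfrak R_n(q,\mathcal F_\psi)\to1$ for every $q\in[0,1]$. If $n\ge(1+\epsilon)n_\psi^*$, then $\mathfrak R_n(0,\mathcal F_\psi)\to0$.

Both lower bounds use blocks of $s$ nearly collinear variables, each block carrying its variance on an event of probability of order $1/(sm)$. Finding $u$ then amounts to finding the largest of $d/s$ Poisson means. The upper bounds show that no other configuration is harder, even by a constant factor. The proofs are in Sections B.1–B.4.

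**Remark 4.1.** Under $\mathbb E|X_j|^p\le B$ with $p\ge4$, the threshold is
$$
(B/\omega_1)^{2/(p-2)}\,s^{p/(p-2)}\log(d/s)/h .
$$
The lower bounds use only positive definite $\Sigma$ and continuous transformations. They also rule out feature selection, because the eigenvectors involved have all nonzero entries equal to $s^{-1/2}$.

### 4.2 The Rate of Convergence

**Theorem 4.3.** There are constants $s_0,c,C>0$ such that the following hold for $s_0\le s\le d$.

(i) If $n\ge s(L+m/\omega_1)$, then $\mathfrak R_n(0,\mathcal F_\psi)\ge c\,s(L+y_n)/n$.

(ii) If $n\ge CsmL$, then $\mathfrak R_n(0,\mathcal F_\psi)\le C\,s(L+y_n)/n$.

Under the sub-Gaussian condition, the original estimator is optimal all the way down to the threshold.

**Theorem 4.4.** In the regime of Section 4.1, let $n\ge(1+\epsilon)n_K^*$. Then
$$
\sup_{\mathcal M(0,s,\mathcal T_K)}\mathbb E\sin^2\angle(\widetilde u,u)\ \asymp\ \mathfrak R_n(0,\mathcal T_K)\ \asymp\ \frac{s(L+\log n)}n\ \to\ 0.
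$$

The upper bounds rest on Lemma A.4. It shows that scale errors outside the support of $u$ are harmless until they overturn the eigengap. The proofs are in Sections B.5 and B.6.

### 4.3 Discussion on the Conditions for Copula PCA

With $p$ moments, the rate in Theorem 4.3 is $sL/n+s\,n^{-1+2/p}$. Hence no fixed number of moments gives the parametric rate. For the observed covariance matrix, by contrast, four moments give squared error $O(s^2\log d/n)$ (Yang et al., 2017). The difference arises because the latent covariance depends on standard deviations, and a small standard deviation is harder to estimate than its square.

Theorem 4.5 of Han and Liu (2014) also needs a qualification. Fix $s\ge s_0$ and $d\geq s$. Section B.5 shows that every estimator has squared error at least $c\log n/n$, with probability at least $1/3$, at some member of $\mathcal M(0,s,\mathcal T_K)$. A bound of order $\log d/n$ therefore cannot hold uniformly over this class. Uniformity is lost in their Section B.3, where the variances are normalized to one. The discrepancy disappears when $d\ge n$.

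## 5 Conclusion

We have found the exact sample size threshold of Copula PCA for all $\ell_q$ balls under sub-Gaussian margins, and for exact sparsity under general tail conditions. For exact sparsity we have also found the minimax rate. These results confirm the view of Han and Liu that recovering the marginal scales has a cost. The results concern fixed eigenvalue bounds and allow variables of small variance. We make no claim of computational efficiency, since the estimators search over supports.

## A Supporting Inequalities

Let $A=(\Sigma^0)^{1/2}$, whose rows $a_j$ are unit vectors. For weights $w$, put
$$
G_J(w)=\sum_{j\in J}w_j^2a_ja_j^T .
$$
This matrix has the same nonzero eigenvalues as $(\mathrm{diag}(w)\Sigma^0\mathrm{diag}(w))_{JJ}$. The matrix $G=G_{\{1,\dots,d\}}(\sigma)$ has leading unit eigenvector $\xi=A^TDu/\sqrt\Lambda$. The numbers $c_j=a_j^T\xi$ satisfy
$$
|c_j|\le1,\qquad\sigma_jc_j=\sqrt\Lambda\,u_j.\tag{A.1}
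$$

**Lemma A.1.** Let $Y_1,\dots,Y_N\ge0$ be arbitrarily dependent, with $\mathbb Ee^{Y_j}\le2$. Then
$$
\mathbb P\{\mathrm{top}_k(Y)>k(\log(2N/k)+t)\}\le e^{-t},\qquad\mathbb E\|Y\|_{(k)}^2\le Ck\log^2(eN/k).
$$

*Proof.* Convexity gives $\exp(\mathrm{top}_k(Y)/k)\le k^{-1}\sum_je^{Y_j}$, and Markov's inequality proves the first claim. For the second, use
$$
\|Y\|_{(k)}^2\le2kx^2+2\sum_j(Y_j-x)_+^2\le2kx^2+4\sum_je^{Y_j-x}
$$
with $x=\log(N/k)$. □

The next lemma is a weighted version of a bound of Mitra and Zhang (2014). The weights are needed because $\|\Sigma^0\|_2$ is unrestricted in our model. The sine transformation is handled as in Wegkamp and Zhao (2016).

**Lemma A.2.** Let $n\ge2$, $1\le k\le d$ and $\varepsilon^2:=k\log(ed/k)/n\le1$. There is a random variable $\zeta_k$, with $\mathbb E\zeta_k^2\le C\varepsilon^2$, having the following property. Whenever $\widehat\sigma_j^2\le\kappa\sigma_j^2+e_j$ for all $j$, with $e\ge0$ and $\mathrm{top}_k(e)\le\bar e$,
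$$
\max_{|I|,|J|\le k}\|(\widehat S-\widehat D\Sigma^0\widehat D)_{IJ}\|_2\le2(\kappa\Lambda+\bar e)\zeta_k.
$$

*Proof.* Let $\mathcal A$ consist of the vectors $Dv/\sqrt\Lambda$ with $\|v\|_2\le1$ and $\|v\|_0\le k$, together with the $1$-sparse vectors of norm at most one. Every $x\in\mathcal A$ is $k$-sparse and satisfies $\|x\|_2\le1$ and $x^T\Sigma^0x\le1$. The set $\mathcal A$ is closed under multiplying coordinates by numbers in $[-1,1]$.

Put $\|M\|_{\mathcal A}=\sup_{x,x'\in\mathcal A}|x^TMx'|$ and $\zeta_k=\|\widehat R-\Sigma^0\|_{\mathcal A}$. For a $k$-sparse unit vector $v$, we can write $\widehat Dv=\sqrt{\kappa\Lambda}\,x+w$ with $x\in\mathcal A$ and $\|w\|_1\le\sqrt{\bar e}$. This gives the stated inequality. It remains to bound $\zeta_k$.

*Population scores.* Let $U_{ij}=\sqrt{12}(\Phi(Z_{ij})-1/2)$, with rows $U_i$, and let $O=\mathbb EU_1U_1^T$. Then $\Sigma^0=2\sin(\pi O/6)$ (Kruskal, 1958). For $x\in\mathcal A$, the centered variable $x^TU_1$ is a function of a standard Gaussian vector. Its gradient $A^T(x\circ\sqrt{12}\phi(Z))$ has norm at most $\sqrt2$, by the closure property. Hence $x^TU_1$ is sub-Gaussian with an absolute constant, and $\|O\|_{\mathcal A}\le C$.

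The set $\mathcal A$ is a union of $\binom dk+d$ linear images of balls of dimension at most $k$. Bernstein's inequality on $1/4$-nets of these balls gives
$$
\mathbb E\|U^TU/n-O\|_{\mathcal A}^2\le C\varepsilon^2.
$$

*Ranks.* We have $\widehat O=\widehat U^T\widehat U/n$, where $\widehat U_{ij}=\sqrt{12/(n^2-1)}\,(r_{ij}-(n+1)/2)$ and $r_{ij}$ is the rank of $Z_{ij}$ in its column. Let $\delta_j=\max_i|\widehat U_{ij}-U_{ij}|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee^{cn\delta_j^2}\le2$, so Lemma A.1 gives $\mathbb E\|\delta\|_{(k)}^4\le C\varepsilon^4$. Since $\|(\widehat U-U)x\|_2\le\sqrt n\|\delta\|_{(k)}$ on $\mathcal A$,
$$
\|\widehat O-U^TU/n\|_{\mathcal A}\le2\|\delta\|_{(k)}\|U^TU/n\|_{\mathcal A}^{1/2}+\|\delta\|_{(k)}^2.
$$
Thus $\Delta=\widehat O-O$ satisfies $\mathbb E\|\Delta\|_{\mathcal A}^2\le C\varepsilon^2$. Also $|\widehat O_{jl}-(U^TU/n)_{jl}|\le\sqrt3(\delta_j+\delta_l)$, so Hoeffding's inequality gives $\mathbb Ee^{cn\Delta_{jl}^2}\le2$.

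*The sine transformation.* Taylor's theorem gives
$$
\widehat R-\Sigma^0=\tfrac\pi3\cos(\pi O/6)\circ\Delta+\Theta,\qquad|\Theta_{jl}|\le\Delta_{jl}^2.
$$
For a fixed matrix $M$ we have $x^T(O\circ M)x'=\mathbb E(x\circ U_1)^TM(x'\circ U_1)$. Since $|U_{1j}|\le\sqrt3$, it follows that $\|O\circ M\|_{\mathcal A}\le3\|M\|_{\mathcal A}$. Summing the cosine series bounds the first term by $C\|\Delta\|_{\mathcal A}$.

Finally, $\|\Theta\|_{\mathcal A}^2$ is at most the sum of the $k^2$ largest values of $\Delta_{jl}^4$. By Lemma A.1 this has expectation at most $C\varepsilon^4$. □

**Lemma A.3.** Let $X_j\in\mathcal F_\psi$, $y>0$ and $\bar y=(\sqrt y+\sqrt{y_1})^2$. Then:

(a) $0\le\sigma_j-\sigma_j(y)\le\psi(y)^{-1/2}$.

(b) $\mathbb E(\widehat\sigma_j(y)-\sigma_j(y))^2\le16y/n$ and $\mathbb E(\widehat\sigma_j(y)-\sigma_j(y))^4\le16y\sigma_j^2/n$.

(c) $\mathbb E\exp(n\theta\widehat\sigma_j^2(y)/\bar y)\le\exp(n(e^\theta-1)\sigma_j^2/\bar y)$ for $\theta>0$.

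(d) $\mathbb E(\widehat\sigma_j(\infty)-\sigma_j)^2\le Cy_n/n$.

*Proof.* Clipping is $1$-Lipschitz, and $\mathbb E(X_j-T_yX_j)^2\le1/\psi(y)$. This proves (a).

Let $V=T_yX_j-\mathbb ET_yX_j$, and let bars denote sample means. Then $\widehat\sigma_j^2(y)=\overline{V^2}-\bar V^2$ and $V^2\le\min(4y,\bar y)$. Both $\mathrm{Var}(\overline{V^2})$ and $\mathbb E\bar V^4$ are at most $4y\sigma_j^2(y)/n$. Hence
$$
\mathbb E(\widehat\sigma_j^2(y)-\sigma_j^2(y))^2\le16y\sigma_j^2(y)/n.
$$
Now (b) follows from $|a-b|\le|a^2-b^2|/b$ and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$.

Part (c) follows from $e^{\theta V^2/\bar y}\le1+(e^\theta-1)V^2/\bar y$. For (d), apply (a) and (b) at $y=y_n$, together with
$$
|\widehat\sigma_j(\infty)-\widehat\sigma_j(y)|^2\le n^{-1}\sum_i(x_{ij}-T_yx_{ij})^2.\tag{A.2}
$$
□

Put $\kappa_\theta=(e^\theta-1)/\theta$. Lemmas A.1 and A.3(c) show that, with probability at least $1-e^{-t}$,
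$$
\widehat\sigma_j^2(y)\le\kappa_\theta\sigma_j^2+e_j\ \text{ for all }j,\qquad e\ge0,\qquad\mathrm{top}_k(e)\le\frac{k\bar y}{n\theta}\Big(\log\frac{2d}k+t\Big).\tag{A.3}
$$

**Lemma A.4.** Let $q=0$ and $S=\mathrm{supp}(u)$. Suppose $\widehat\sigma_j^2\le\kappa\sigma_j^2+e_j$ for all $j$, where $\kappa\ge1$, $e\ge0$, and
$$
\kappa\omega_2+\mathrm{top}_s(e)\le(1-\gamma_0)\omega_1
$$
for some $\gamma_0>0$. Then the plug-in estimator $\widehat u$ satisfies
$$
|\sin\angle(\widehat u,u)|\le C\big(\|(\widehat\sigma-\sigma)_S\|_2+\zeta_{\min(2s,d)}\big),
$$
where $C$ depends only on $\kappa,\gamma_0,\omega_1$.

*Proof.* Let $J=S\cup\mathrm{supp}(\widehat u)$. Define $w_j=\sigma_j$ on $S$ and $w_j=\widehat\sigma_j$ on $J\setminus S$. By (A.1), $c_j=0$ outside $S$. Therefore $G_J(w)\xi=G\xi=\Lambda\xi$. For a unit vector $z\perp\xi$,
$$
z^TG_J(w)z\le\kappa z^TGz+\mathrm{top}_s(e)\le(1-\gamma_0)\Lambda.
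$$
It follows that $\bar\Sigma=(w_jw_l\Sigma^0_{jl})_{j,l\in J}$ has leading eigenvector exactly $u_J$, with eigengap at least $\gamma_0\Lambda$.

Let $\delta=\|(\widehat\sigma-\sigma)_S\|_2$. We may assume $\delta\le1$, since otherwise the claim is trivial. The matrices with rows $\widehat\sigma_ja_j$ and $w_ja_j$, $j\in J$, differ by at most $\delta$ in norm. With Lemma A.2 this gives
$$
\|\widehat S_{JJ}-\bar\Sigma\|_2\le C\Lambda\zeta_{\min(2s,d)}+\delta(2\sqrt\Lambda+\delta).
$$
We finish with the curvature argument of Vu and Lei (2012). By the optimality of $\widehat u$,
$$
\gamma_0\Lambda\sin^2\angle(\widehat u,u)\le\langle\bar\Sigma-\widehat S_{JJ},\,u_Ju_J^T-\widehat u_J\widehat u_J^T\rangle\le2\|\widehat S_{JJ}-\bar\Sigma\|_2\,|\sin\angle(\widehat u,u)|.\qquad\square
$$

## B Main Proofs

### B.1 Proof of the Lower Bounds in Theorems 4.1 and 4.2

By (2.1) and $\psi_-^{-1}(s/\omega_1)\sim K\log s$, it suffices to treat $\mathcal F_\psi$. For a small fixed $\gamma>0$, put
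$$
M^2=\psi^{-1}\Big(\frac s{(1+2\gamma)\omega_1}\Big)\ge\frac m{1+2\gamma},\qquad\eta_1=\frac{(1+\gamma)\omega_1}{sM^2},\qquad\eta_0=\frac{(1-\gamma)\omega_2}{sM^2}.
$$
Fix $n,s,d$ with $s$ large. We will choose $\iota>0$ small, and then $\tau>0$ small.

*Step 1: one block.* We construct a nonsingular block of $s$ variables that reveals essentially one Bernoulli variable per observation. For $\eta\in\{\eta_0,\eta_1\}$, let $Y\sim\mathrm{Bernoulli}(\eta)$ and $N\sim N(0,1)$ be independent. Let $F$ be the distribution function of $MY+\iota N$, and put $g(z)=F^{-1}(\Phi(z))$. Then $0\le g(z)-\iota z\le M$.

The function $x\mapsto\phi(\Phi^{-1}(x))$ is concave. Jensen's inequality therefore gives $F'\le\iota^{-1}\phi(\Phi^{-1}(F))$, that is, $g'\ge\iota$. So $g(z)-\iota z$ is bounded, continuous and monotone, and $g$ is uniformly continuous.

Let $V_l$, $l\in\mathbb Z$, be independent and uniform on $[0,1-\tau]$. Define
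$$
g_\tau(z)=g((l+V_l)\tau)+\iota\tau(z-l\tau)\quad\text{for }l\tau\le z\le(l+1-\tau)\tau,
$$
and interpolate linearly in the gaps. Since $g'\ge\iota$, every realization of $g_\tau$ is an increasing homeomorphism of $\mathbb R$. For small $\tau$, every realization satisfies $\sup|g_\tau-g|\le\iota$.

The block is $x_{ij}=g_\tau(Z_{ij})$, $j\le s$, where $Z_{ij}=H_i+\tau^2N_{ij}$. Here the variables $H_i\sim N(0,1-\tau^4)$ and $N_{ij}\sim N(0,1)$ are independent.

Write $H_i=l_i\tau+W_i$ with $W_i\in[0,\tau)$. With probability tending to one as $\tau\to0$, the $l_i$ are distinct and every $Z_{ij}$ lies in $[l_i\tau,(l_i+1-\tau)\tau]$. On this event,
$$
x_{ij}=g((l_i+V_{l_i})\tau)+\iota\tau(W_i+\tau^2N_{ij}),
$$
and the $V_{l_i}$ may be replaced by independent copies $V_i'$. The pair $((l_i+V_i')\tau,W_i)$ has density
$$
\frac{\phi_\tau(\tau\lfloor x/\tau\rfloor+w)}{\tau(1-\tau)}\,1\{x/\tau-\lfloor x/\tau\rfloor\le1-\tau\},\qquad0\le w<\tau,
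$$
where $\phi_\tau$ is the density of $H_i$. Its $L^1$ distance from $\phi(x)/\tau$ tends to zero.

Consequently the law of the block, averaged over $g_\tau$, is within $o(1)$ in total variation of the law of
$$
MY_i+\iota N_i+\iota\tau(W_i'+\tau^2N_{ij}).\tag{B.1}
$$
Here all variables are independent, $Y_i\sim\mathrm{Bernoulli}(\eta)$, $N_i\sim N(0,1)$, and $W_i'$ is uniform on $[0,\tau)$. Only the $Y_i$ depend on $\eta$.

*Step 2: the hypotheses.* Take $\lfloor d/s\rfloor$ independent blocks. Under hypothesis $b$, block $b$ uses $\eta_1$ and the others use $\eta_0$. Any leftover coordinates are independent $N(0,\iota^2)$.

We have $\eta_1M^2\psi(M^2)=(1+\gamma)/(1+2\gamma)<1$. Also $|g_\tau(Z_{ij})|$ is stochastically dominated by $MY+\iota(|N|+1)$. Since $\mathcal F_\psi$ contains a normal variable, dominated convergence shows that all margins lie in $\mathcal F_\psi$ for small $\iota$.

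Each block of $\Sigma$ is a multiple of a positive definite equicorrelation matrix. As $\iota,\tau\to0$, its top eigenvalue tends to $s\eta(1-\eta)M^2$ and its other eigenvalues tend to zero. This limit exceeds $\omega_1$ for $\eta_1$ and is below $\omega_2$ for $\eta_0$. Every realization therefore belongs to $\mathcal M(q,s,\mathcal F_\psi)$. Its leading eigenvector $u^{(b)}$ equals $s^{-1/2}$ on block $b$ and zero elsewhere.

*Step 3: testing.* For an estimator $\widehat u$, put $p_b=\langle\widehat u,u^{(b)}\rangle^2$, so that $\sum_bp_b\le1$. By (B.1), at a cost of at most $1/s$ for small $\tau$, we may regard the $p_b$ as randomized functions of the Bernoulli array. Let $P_b$ be the law of this array under hypothesis $b$, and $P_0$ its law when all blocks use $\eta_0$. For every $x$,
$$
\frac1{\lfloor d/s\rfloor}\sum_b\mathbb E_bp_b\le\frac{e^x}{\lfloor d/s\rfloor}+P_1\Big(\log\frac{dP_1}{dP_0}>x\Big).
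$$
The log likelihood ratio has mean $(1+o(1))\,n\,h(\eta_1,\eta_0)$. For small $\gamma$ and large $s$, this is at most $(1-\epsilon/2)\log(d/s)$. Its variance is $O(n\eta_1)=O(\log(d/s))$. With $x=(1-\epsilon/4)\log(d/s)$, Chebyshev's inequality shows that the right side tends to zero. Hence the minimax risk tends to one. □

### B.2 The Refinement Step

**Lemma B.1.** Let $s\to\infty$ and $d/s\to\infty$, with margins in $\mathcal F_\psi$ and $\|u\|_1\le\sqrt s$. Suppose that screening returns a set satisfying
$$
\Lambda_1(\Sigma_{\widehat J\widehat J})\ge\omega_2+c_0\Lambda\tag{B.2}
$$
with probability tending to one, for a fixed $c_0>0$. Suppose that at least $c\,smL$ observations remain. Then for every $\iota>0$ there is a fixed $T$ such that $\mathbb P(|u^Tv_T|\ge1-\iota)\to1$.

*Proof.* Fix $T$ and put $k=Ts$. Consider one batch, and a fixed unit vector $v$ supported on a fixed set $J$ with $|J|\le k$. With $D_y=\mathrm{diag}(\sigma_j(y))$,
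$$
(\widehat S-\Sigma)v=\widehat D(\widehat R-\Sigma^0)\widehat Dv+\widehat D\Sigma^0(\widehat D-D_y)v+(\widehat D-D_y)\Sigma^0D_yv+(D_y\Sigma^0D_y-\Sigma)v.
$$
We have $y\le C\nu m$. By (A.3) with $\theta=1$, $\widehat\sigma_j^2\le2\sigma_j^2+e_j$ with $\mathrm{top}_k(e)=O_P(\nu)$. In particular, $\max_{|I|\le k}\|G_I(\widehat\sigma)\|_2=O_P(\nu\Lambda)$. Lemma A.3(b) gives $\|(\widehat\sigma-\sigma(y))_J\|_2=O_P(\sqrt{\nu/L})$. We now bound the four terms in the norm $\|\cdot\|_{(k)}$.

- The first is $O_P(\nu\Lambda/\sqrt m)$, by Lemma A.2.
- The second is $O_P(\nu\sqrt{\Lambda/L})$, by the two preceding estimates.
- For the third, $w=\Sigma^0D_yv$ satisfies $\|w\|_\infty\le\sqrt\Lambda$ and $\sum_j\sigma_j^2w_j^2\le\Lambda^2$. Use $\|x\|_{(k)}^4\le k\|x\|_4^4$ and Lemma A.3(b). The expected fourth power of this term is at most $C\nu\Lambda^3/L$.
- The fourth is at most $2\sqrt{\Lambda T/\nu}$, by Lemma A.3(a).

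Since $\nu=\min(m,L)^{1/4}\to\infty$, we obtain
$$
r:=\|(\widehat S-\Sigma)v\|_{(k)}=o_P(\Lambda).
$$
The bounds on the first, second and fourth terms hold simultaneously for all unit $v$ supported on $J$. On the rows in $J$, the third term is at most $\sqrt\Lambda\|(\widehat\sigma-\sigma(y))_J\|_2$. So we also have $\|(\widehat S-\Sigma)_{JJ}\|_2=o_P(\Lambda)$. Because the batches are independent, these estimates apply conditionally at every step.

Put $x_t=|u^Tv_t|$. By (B.2), with probability tending to one,
$$
\omega_2+c_0\Lambda/2\le v_0^T\Sigma v_0\le\omega_2+\Lambda x_0^2,
$$
so $x_0^2\ge c_0/2$.

Let $z=\widehat S^{(t+1)}v_t$, and let $I$ index its $k$ entries of largest magnitude. The bound $\|u\|_1\le\sqrt s$ gives
$$
|u^T(z-\Sigma v_t)|\le2r,\qquad|u_{I^c}^Tz_{I^c}|\le T^{-1/2}\|z_I\|_2.
$$
Also $\|z_I\|_2\le\|\Sigma v_t\|_2+r$. Therefore
$$
x_{t+1}\ge F(x_t)-T^{-1/2}-o_P(1),\qquad F(x)=\frac x{\sqrt{x^2+(\omega_2/\omega_1)^2(1-x^2)}}.
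$$
We may assume that $\iota$ is small. The function $F$ is increasing, and $F(x)-x\ge2c_1$ on $[\sqrt{c_0/2},1-\iota]$ for some $c_1\in(0,1)$. Choose $T>\max(k_0,c_1^{-2})$. Then, with probability tending to one, $x_{t+1}\ge\min(x_t,1-\iota)+c_1$ at every step. This proves the lemma. □

The minimax risk is nonincreasing in $n$. For the upper bounds in Theorems 4.1 and 4.2, we may thus take $\lceil(1+\epsilon)n^*\rceil$ observations, where $n^*$ is the relevant threshold. It suffices to prove (B.2) using $\lceil(1+\epsilon/2)n^*\rceil$ of them. In Sections B.3 and B.4, $n$ denotes this last number.

### B.3 Proof of the Upper Bound in Theorem 4.1

Fix a small $\gamma>0$, and use $\psi=\psi_+$ with $K'=(1+\gamma/2)K$. Put
$$
\theta=\log\frac{\omega_1}{\omega_2},\qquad\alpha=\frac{\omega_1-\omega_2}{\theta\sqrt{\omega_1\omega_2}},\qquad\beta=\sqrt{\omega_1}-\alpha\sqrt{\omega_2}=\frac h{\theta\sqrt{\omega_1}}.
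$$
The screening scales are
$$
\widehat\sigma_j=(\widehat\sigma_j(y)-b)_+/\alpha,\qquad y=(1+\gamma)K\log s,\qquad b=(1-\gamma)\beta/\sqrt s.
$$

*No scale is much too large.* The function $\varphi(r)=\sqrt{h(r^2,1)}$ is convex on $[1,\infty)$. Indeed, with $H=\varphi^2$, the inequality $2HH''\ge(H')^2$ reduces to $\log r\ge\tanh(\log r)$. The tangent to $\varphi$ at $\sqrt{\omega_1/\omega_2}$ is $\sqrt h\,(r-\alpha)/\beta$. Since $\varphi(1)=0$, we have $\alpha\ge1$. By homogeneity,
$$
h((\alpha\sigma+x)^2,\sigma^2)\ge hx^2/\beta^2\qquad(\sigma>0,\ x\ge0).
$$
Optimizing the Chernoff bound from Lemma A.3(c) gives $\mathbb P(\widehat\sigma_j^2(y)\ge z)\le\exp(-nh(z,\sigma_j^2)/\bar y)$ for $z\ge\sigma_j^2$. Hence, for small $\gamma$, large $s$ and $t\ge1$,
$$
\mathbb P(\widehat\sigma_j(y)\ge\alpha\sigma_j+tb)\le\exp\Big(-\frac{nht^2b^2}{\beta^2\bar y}\Big)\le(d/s)^{-(1+\gamma)t^2}.
$$
Let $e_j=(\widehat\sigma_j(y)-\alpha\sigma_j-b)_+$. Integrating the tail gives $\mathbb E\|e\|_2^2\le C(d/s)^{-\gamma}\to0$. Since $\widehat\sigma_j\le\sigma_j+e_j$, simultaneously for all $J$,
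$$
\|G_J(\widehat\sigma)\|_2^{1/2}\le\Lambda_1(\Sigma_{JJ})^{1/2}+o_P(1).\tag{B.3}
$$

*The signal survives.* Let $J_0$ index the $k_0s$ entries of $u$ of largest magnitude. Then $\|u_{J_0^c}\|_2^2\le1/k_0$. Since $s/\psi(y)\to0$ and $sy/n\to0$, Lemma A.3 gives $\|(\widehat\sigma(y)-\sigma)_{J_0}\|_2=o_P(1)$. By (A.1),
$$
\|G_{J_0}(\widehat\sigma)\|_2^{1/2}\ge\sum_{j\in J_0}\widehat\sigma_j|c_ju_j|\ge\alpha^{-1}\big\{\sqrt\Lambda(1-1/k_0)-(1-\gamma)\beta\big\}-o_P(1).
$$
Because $\Lambda\ge\omega_1$,
$$
\sqrt\Lambda-(1-\gamma)\beta\ge\alpha\sqrt{\omega_2}+\gamma\beta\sqrt{\Lambda/\omega_1}.
$$
Taking $k_0=\lceil2\sqrt{\omega_1}/(\gamma\beta)\rceil$, we obtain $\|G_{J_0}(\widehat\sigma)\|_2^{1/2}\ge\sqrt{\omega_2}+c\sqrt\Lambda-o_P(1)$.

Lemma A.2 and the definition of $\widehat J$ give $\|G_{\widehat J}(\widehat\sigma)\|_2\ge\|G_{J_0}(\widehat\sigma)\|_2-o_P(\Lambda)$. Together with (B.3), this proves (B.2). □

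### B.4 Proof of the Upper Bound in Theorem 4.2

Take $k_0=1$ and $S=\mathrm{supp}(u)$. The function $\ell(x)=\log(1+x)/x=\int_0^1(1+tx)^{-1}dt$ is convex and decreasing. Put
$$
\lambda=\frac{\omega_1-\omega_2}{\omega_2m},\qquad w(x)=\ell\big(\lambda(|x|+\sqrt{y_1})^2\big).
$$
The screening scales are given by
$$
\widehat\sigma_j^2=\frac1{2n^2}\sum_{i,i'}w(x_{ij})w(x_{i'j})(x_{ij}-x_{i'j})^2.
$$
Let $V_j=X_j-\mu_j$, and let $W_j$ be the sample mean of $w(X_j)V_j^2$. Then $\widehat\sigma_j^2=\bar w\,W_j-(\overline{wV_j})^2\le W_j$.

*No scale is much too large.* Since $|\mu_j|\le\sqrt{y_1}$,
$$
w(X_j)V_j^2\le\lambda^{-1}\log(1+\lambda V_j^2).\tag{B.4}
$$
Hence $\mathbb Ee^{n\lambda W_j}\le e^{n\lambda\sigma_j^2}$. By Lemma A.1, with probability tending to one, $\widehat\sigma_j^2\le\sigma_j^2+e_j$ for all $j$, where $e\ge0$ and
$$
\mathrm{top}_s(e)\le\bar e:=\frac{s(\log(2d/s)+\sqrt L)}{n\lambda}=\frac{(1+o(1))h}{(1+\epsilon/2)\lambda m}.
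$$
The constant $\ell_0=\ell(\lambda m)$ satisfies $\omega_1\ell_0=\omega_2+h/(\lambda m)$. So for some $c>0$ and all large $s$,
$$
\omega_2+\bar e\le(\ell_0-c)\omega_1\le(\ell_0-c)\Lambda.\tag{B.5}
$$

*The signal survives.* We claim that
$$
\sum_{j\in S}c_j^2\widehat\sigma_j^2\ge(\ell_0-o_P(1))\Lambda.\tag{B.6}
$$
First, $\mathbb E(1-w(X_j))\le2\lambda y_1$. It follows that $(\mathbb EwV_j)^2=(\mathbb E(1-w)V_j)^2\le2\lambda y_1\sigma_j^2$. Using
$$
\mathbb E\widehat\sigma_j^2=(1-1/n)\{\mathbb Ew\,\mathbb EwV_j^2-(\mathbb EwV_j)^2\},
$$
we get $\mathbb E(W_j-\widehat\sigma_j^2)\le(1/n+4\lambda y_1)\sigma_j^2$. Now $\sum_{j\in S}c_j^2\sigma_j^2=\Lambda$ and $\lambda\to0$. By Markov's inequality, it suffices to prove (B.6) for $Q=\sum_{j\in S}c_j^2W_j$.

By (B.4) and $\log^2(1+x)\le x$, the standard deviation of $Q$ is at most
$$
\sum_{j\in S}c_j^2\sigma_j/\sqrt{\lambda n}\le\sqrt{s\Lambda/(\lambda n)}=o(\Lambda).
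$$
To bound its mean, define the probability measure
$$
\Pi(\cdot)=\Lambda^{-1}\sum_{j\in S}c_j^2\,\mathbb E\big[V_j^2\,1\{X_j\in\cdot\}\big].
$$
For every $\gamma>0$, we have $V_j^2\le(1+\gamma)X_j^2$ once $|X_j|$ exceeds a constant depending on $\gamma$ and $y_1$. Consequently
$$
\int\psi(x^2)\,d\Pi\le(1+\gamma)s/\omega_1+C_\gamma.
$$
Jensen's inequality and the concavity of $\psi^{-1}$ give $\int x^2d\Pi\le(1+o(1))m$. Since $m\to\infty$, also $\int(|x|+\sqrt{y_1})^2d\Pi\le(1+o(1))m$. Applying Jensen's inequality to $\ell$ yields $\mathbb EQ=\Lambda\int w\,d\Pi\ge(\ell_0-o(1))\Lambda$. This proves (B.6).

Finally, Lemma A.2 and the definition of $\widehat J$ give, with probability tending to one,
$$
\Lambda_1(\Sigma_{\widehat J\widehat J})+\bar e\ge\|G_{\widehat J}(\widehat\sigma)\|_2\ge\xi^TG_S(\widehat\sigma)\xi-o_P(\Lambda)\ge(\ell_0-o_P(1))\Lambda.
$$
With (B.5), this proves (B.2). □

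### B.5 Proof of Theorem 4.3

In both parts $n\ge sm/\omega_1=m\psi(m)$. Hence $y_n\ge m$ and $sy_n/n\le\omega_1$. Put $s_1=\lceil s/2\rceil$ and $s_2=\lfloor s/2\rfloor$.

*Lower bound, tail term.* Let $Z_1,\dots,Z_s$ have common correlation $\rho<1$, and let the other latent coordinates be independent. Under the first hypothesis, $X_j=2\sqrt{\omega_1/s}\,Z_j$ for $j\le s_1$, and $X_j=\iota Z_j$ otherwise.

Under the second hypothesis, add $\sqrt{y_n}\,\chi(Z_j)$ to $X_j$ for $s_1<j\le s$. Here $\chi$ is continuous and nondecreasing. It equals zero below $z_0=\Phi^{-1}(1-1/(4n))$ and one above $\Phi^{-1}(1-1/(8n))$. The added variable has variance between $y_n/(16n)$ and $y_n/(4n)$. Its value of $\mathbb E[X^2\psi(X^2)]$ is at most $1/4$.

For $s\ge s_0$, small $\iota$ and $\rho$ near one, both hypotheses therefore lie in the model. As $\iota\to0$ and $\rho\to1$, each leading eigenvector tends to the corresponding $\sigma/\|\sigma\|_2$. So the squared sine of the angle between the two eigenvectors is at least $c\,sy_n/n$.

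The two samples coincide unless some $Z_{ij}$ with $j\le s$ exceeds $z_0$. For $\rho$ near one, this has probability at most $1/3$. By Le Cam's two-point argument, every estimator has loss at least $c\,sy_n/n$ with probability at least $1/3$ under one of the hypotheses.

*Lower bound, Gaussian term.* If $d<3s$, then $L\le Cy_n$ and the tail term suffices. Otherwise we adapt the argument of Vu and Lei (2012) to margins of small variance. Consider the Gaussian laws with
$$
\Sigma=aI+(\omega_1-a)uu^T,\qquad u=\sqrt{1-x^2}\,\frac{1_{\{1,\dots,s_1\}}}{\sqrt{s_1}}+x\,\frac{1_J}{\sqrt{s_2}},
$$
where $J\subset\{s_1+1,\dots,d\}$ and $|J|=s_2$. For a small constant $a\le\omega_2$ and $s\ge s_0$, these laws lie in the model.

The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) supplies at least $e^{csL}$ sets $J$ whose pairwise symmetric differences have size at least $s_2/2$. For two such sets, the squared sine of the angle lies in $[x^2/4,2x^2]$. The Kullback–Leibler divergence between the samples is
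$$
n\frac{(\omega_1-a)^2}{2a\omega_1}\sin^2\angle(u,u')\le Cnx^2.
$$
Fano's inequality with $x^2=c'sL/n$, for small $c'$, gives risk at least $c\,sL/n$. This proves (i).

*Upper bound.* Let $g_0=(\omega_1-\omega_2)/4$. Choose $\theta,\gamma>0$ so small that $\kappa=(1+\gamma)\kappa_\theta$ satisfies $\kappa\omega_2\le\omega_1-3g_0$. Put $C_1=(1+1/\gamma)/g_0$ and $y=\psi^{-1}(C_1s)$, so that $\bar y\le Cm$. Use the plug-in estimator with
$$
\widehat\sigma_j=\min\{\widehat\sigma_j(\infty),\ \widehat\sigma_j(y)+(C_1s)^{-1/2}\}.
$$
Then $\widehat\sigma_j^2\le(1+\gamma)\widehat\sigma_j^2(y)+g_0/s$. Apply (A.3) with $k=s$ and $t=cn/(sm)$ for small $c$. If $n\ge CsmL$ with $C$ large, then $(1+\gamma)\mathrm{top}_s(e)\le g_0$. So the hypothesis of Lemma A.4 holds outside an event of probability $e^{-t}\le Csy_n/n$.

By Lemma A.3(a),
$$
|\widehat\sigma_j-\sigma_j|\le|\widehat\sigma_j(\infty)-\sigma_j|+|\widehat\sigma_j(y)-\sigma_j(y)|.
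$$
Parts (b) and (d) of that lemma give $\mathbb E\|(\widehat\sigma-\sigma)_S\|_2^2\le Csy_n/n$. Lemmas A.2 and A.4 now prove (ii). □

### B.6 Proof of Theorem 4.4

The lower bound is Theorem 4.3(i) for $\psi_-$, for which $y_n\asymp\log n$. For the upper bound, use $\psi_+$ and put
$$
\theta=\log\frac{\omega_1}{\omega_2},\quad y=(1+\gamma)K\log s,\quad K'=(1+\gamma/2)K,\quad t=\frac{\gamma n}{s\log s}.
$$
Let $H_j=n^{-1}\sum_i(x_{ij}^2-y)_+$. By (A.2),
$$
\widehat\sigma_j^2(\infty)\le(1+\gamma)\widehat\sigma_j^2(y)+(1+1/\gamma)H_j.
$$
Since $\mathbb Ee^{X_j^2/K'}\le C$, we have $\mathbb Ee^{nH_j/K'}\le\exp(Cne^{-y/K'})$. Lemma A.1 shows that, with probability at least $1-e^{-t}$,
$$
\mathrm{top}_s(H)\le Cse^{-y/K'}+\frac{K's}n\Big(\log\frac{2d}s+t\Big)=o(1).
$$
By (A.3), with the same probability, $\widehat\sigma_j^2(y)\le\kappa_\theta\sigma_j^2+e_j$ for all $j$, where
$$
\mathrm{top}_s(e)\le\frac{1+\gamma+o(1)}\theta\Big(\frac h{1+\epsilon}+K\gamma\Big).
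$$
Our choice of $\theta$ gives the identity $\kappa_\theta\omega_2+h/\theta=\omega_1$. So for small $\gamma$ and large $s$, the hypothesis of Lemma A.4 holds with a fixed $\gamma_0>0$, outside an event of probability $2e^{-t}\le Cs\log n/n$.

Lemmas A.2, A.3(d) and A.4 then bound the risk by $Cs(L+\log n)/n$. This bound decreases in $n$ and tends to zero at $n=n_K^*$. □
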